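# The Worst-Case Accuracy of the Linear Program for Flexible Products on a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A *flexible product* commits the seller to supply one item from a menu, and lets the seller pick the item later. Gallego, Iyengar, Phillips and Dubey [5] bounded the optimal revenue of a network selling such products by a linear program (LP). They showed that the relative gap is $O(\zeta^{-1/3})$ when capacity and horizon are scaled by $\zeta$. We determine how large the gap can be.

For stationary Poisson arrivals and unrestricted customer choice, the smallest ratio of optimal revenue to LP value, over all networks with capacities $c_1,\dots,c_m$, is exactly $\mathbf E\min\{1,Y_1,\dots,Y_m\}$. Here the $Y_l$ are independent, and $Y_l$ is an average of $c_l$ unit exponential variables. For any arrival stream independent of the choices, the guarantee holds with $1$ replaced by the number of customers divided by its mean, and it is tight in the limit of many customers.

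For stationary Poisson arrivals, substitutable choice, capacities at least $k$ and at most $L$ resources per itinerary, the smallest ratio is $\theta+o(\min\{\theta,1-\theta\})$ as $k,L\to\infty$. Here $\theta<1$ solves $k(\theta-1-\ln\theta)=\ln L$. If in addition $\ln k=o(\ln L)$ and $\ln L=O(k)$, postponing the assignment of flexible products can be worth asymptotically all of this gap.

## 1 Background and introduction

Gallego and Phillips [6] introduced flexible products as a way to use perishable capacity more fully. An airline may, for instance, sell a discounted coast-to-coast ticket and name the itinerary only on the eve of departure. Gallego, Iyengar, Phillips and Dubey [5] carried the idea to networks with customer choice. They approximated the optimal expected revenue $V$ by the value $V^D\ge V$ of an LP, and showed that, when capacities and horizon are multiplied by $\zeta$,

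$$V/V^D\ \ge\ 1-1.89\,(C/\zeta)^{1/3}. \tag{1}$$

The constant $C$ is the number of products times the largest squared coefficient of variation of demand under the LP solution. The proof needs Poisson arrivals, and other arrival processes were left open. Liu and van Ryzin [12] developed the LP further.

Later work has improved on (1) in two directions.

(a) *Fixed networks*: The relative gap is $O(\zeta^{-1/2})$, and this order can occur [7, 11]. Jasin and Kumar [9] show that the absolute gap is bounded when the LP is nondegenerate. Under multinomial logit choice, Li, Wang and Zhang [11] obtain bounded regret against the optimal policy without nondegeneracy. The constants in these bounds depend on the instance.

(b) *Guarantees for all networks*: Let $k$ be the smallest capacity and $L$ the largest number of resources in an itinerary. Ma et al. [14] obtain the ratio $1/(1+L)$, and Zhu and Topaloglu [18] extend it to flexible products. For stationary independent demand, Marinkovic et al. [15] obtain $(1-e^{-L})/L$, and Ma, MacRury and Zhang [13] improve on it. Kesselheim et al. [10] obtain $1-O(\sqrt{\ln L/k})$ for large capacities. The closest result to ours is that of Aminian, Niazadeh and Nuti [1], who obtain $1-\sqrt{2\ln L/k}-O(1/\sqrt k)$ for any order of arrival. They note that the order $\sqrt{\ln L/k}$ is known to be unavoidable. For small capacities, Bansal et al. [3] show that the integrality gap has order $L^{1/k}$.

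In this paper we compute the worst ratio itself. In Section 2 we treat the model of [5] with arbitrary choice probabilities. For Poisson arrivals we find the exact worst ratio for every capacity vector (Theorems 1 and 2). Thus (1) is replaced by a bound that holds at every scale and cannot be improved in terms of the capacities. We also remove the Poisson assumption. To our knowledge, no exact formula of this kind was known beyond a single resource, where the value $1-k^ke^{-k}/k!$ is classical [17].

In Section 3 we assume substitutable choice, which covers the attraction models of [5]. The same formula then gives a guarantee that involves only $k$ and $L$. For example, with Poisson arrivals, flights of at least 100 seats and itineraries of at most two legs, the LP is always accurate to within 8%. We prove that, for Poisson arrivals, this guarantee is asymptotically exact as $k$ and $L$ both grow, at any relative speed (Theorem 3). In particular, the leading constant in the bound of [1] cannot be improved.

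Our policy assigns each flexible purchase immediately. Section 4 shows that, when $\ln k=o(\ln L)$ and $\ln L=O(k)$, postponing the assignment can recover asymptotically the whole worst-case gap (Theorem 4). Section 5 lists what remains open.

Several of our tools are borrowed. Correlation inequalities were applied to packing problems by Srinivasan [16] and in [3]. Lemma 1 is a form of the sub-assortment sampling of Feng, Niazadeh and Saberi [4]. Finite planes are a standard source of hard instances with unit capacities [13].

## 2 Network choice model with flexible products

The network has $m$ resources with integer capacities $c_l\ge k\ge1$. Each specific product uses one unit of each resource in a given set of size at most $L$. A flexible product is a menu of specific products, and we regard a specific product as a menu of size one. Let $J$ be the set of all products, and let $r_j\ge0$ be the fare of product $j$.

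A *route* $e$ is a product together with an item on its menu. We write $E_j$ for the routes of product $j$, and $R(e)$ for the resources used by $e$. A collection of sales is *feasible* if the sales can be assigned routes without exceeding any capacity.

Customers arrive according to a point process on $[0,T]$. Their total number $N$ has mean $d\in(0,\infty)$. Put $X=N/d$, and let $\chi$ be the standard deviation of $X$. Conditionally on the arrival process and on the past, a customer offered $S\subseteq J$ buys product $j$ with probability $P_j(S)$. Here $P_j(S)=0$ for $j\notin S$, and $\sum_jP_j(S)\le1$. Every purchase must be honored, so $S$ may be offered only if each purchase of positive probability keeps the sales feasible.

We call the choice model *substitutable* if
$$P_j(S')\ge P_j(S)\qquad\text{for all } j\in S'\subseteq S .$$
Independent demand, random utility models and the class in [5, Definition 1] are all substitutable.

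Let $V$ be the optimal expected revenue over randomized nonanticipating policies when routes are assigned at time $T$. Let $V^I$ be the optimal value when each route must be assigned at the time of sale.

Poisson arrivals at a constant rate $\Lambda$ give the model of [5, Section 3], with demand rates $\Lambda P_j(S)$. Randomization does not raise $V$ in that model, because the maximand of its Bellman equation is linear in the rates.

### 2.1 Deterministic control problem

Measuring time in customers, the LP of [5] reads

$$
\begin{array}{rll}
V^D=\max & \sum_j r_j\sum_{e\in E_j}z_e\\
\text{subject to} & \sum_{e:\,l\in R(e)}z_e\le c_l, & l=1,\dots,m,\\
& \sum_{e\in E_j}z_e=\sum_S P_j(S)\,t(S), & j\in J,\\
& \sum_S t(S)\le d,\quad t\ge0,\quad z\ge 0 .
\end{array}\tag{2}
$$

The next fact is [5, Proposition 4], whose argument does not need Poisson arrivals.

**Proposition 1** $V^I\le V\le V^D$.

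*Proof*

The first inequality is immediate. Given any policy, let $t(S)$ be the expected number of customers offered $S$, and let $z_e$ be the expected number of sales finally assigned to $e$. These values are feasible for (2), and their objective value is the expected revenue of the policy. ∎

Fix an optimal solution $(t,z)$ and put $\pi_e=z_e/d$. The constraints of (2) give $\sum_e\pi_e\le1$.

### 2.2 A counting policy for networks with flexible products

**Lemma 1** *Let $O$ be a set of routes. Suppose that $O$ is empty, or contains all routes, or that choice is substitutable. Then there is a randomized offer and assignment under which a customer buys on route $e$ with probability $\pi_e\mathbf 1\{e\in O\}$, for every $e$.*

*Proof*

Put $x_j=\sum_{e\in E_j}\pi_e$ and $x'_j=\sum_{e\in E_j\cap O}\pi_e$. It suffices to sell each $j$ with probability $x'_j$, and then to assign $e\in E_j\cap O$ with probability $\pi_e/x'_j$. If $O$ is empty, offer nothing. If $O$ contains all routes, offer $S$ with probability $t(S)/d$.

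Now suppose choice is substitutable. We claim that every vector $0\le y\le P(S)$ is a convex combination of the vectors $P(S')$, $S'\subseteq S$. We use induction on $|S|$. The claim is trivial if $P(S)=0$. Otherwise let $a$ be the minimum of $y_j/P_j(S)$ over the products with $P_j(S)>0$, attained at $j^*$. If $a=1$, then $y=P(S)$. If $a<1$, write $y=aP(S)+(1-a)y'$. Then $0\le y'\le P(S)$ and $y'_{j^*}=0$. Substitutability gives $y'\le P(S\setminus\{j^*\})$, and the induction hypothesis applies.

Draw $S$ with probability $t(S)/d$, and apply the claim to $y_j=P_j(S)x'_j/x_j$, with $0/0=0$. Product $j$ is then sold with probability $x_j'$. ∎

Each route $e$ is given a set $W(e)\supseteq R(e)$ of *watched* resources. For arbitrary choice, $W(e)$ is the set of all resources. For substitutable choice we may take $W(e)=R(e)$. In either case Lemma 1 applies in Step 3 of Figure 1.

> 1. Set $Q_l\leftarrow0$ for every resource $l$.
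> 2. When a customer arrives, let $O=\{e: Q_l<c_l\text{ for all }l\in W(e)\}$.
> 3. Make the offer and assignment of Lemma 1.
> 4. If nothing is bought, draw a dummy request. It equals $e\notin O$ with probability $\pi_e/(1-\sum_{e'\in O}\pi_{e'})$, and is void with the remaining probability.
> 5. After a sale or a dummy request on route $e$, add one to $Q_l$ for each $l\in R(e)$. Return to Step 2.
>
> Figure 1: Counting policy

The counter $Q_l$ is at least the number of units of $l$ sold, so the policy is feasible. Call a customer's sale or dummy request her *request*. Whatever the past, it equals $e$ with probability $\pi_e$. The requests are therefore i.i.d. and independent of $N$, and we extend them to an infinite i.i.d. sequence.

For a set $W$ of resources, let $\tau_W$ be the index of the request at which some $l\in W$ is first requested for the $c_l$-th time. Customer $n$ finds $e$ in $O$ exactly when $n\le\tau_{W(e)}$. This event depends only on earlier requests. Hence

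$$\mathbf E[\text{sales on }e]=\pi_e\,\mathbf E\min\{N,\tau_{W(e)}\}. \tag{3}$$

### 2.3 The exact worst case of the deterministic approximation

Let $Y_1,\dots,Y_m$ be independent of each other and of $X$, with $Y_l$ the average of $c_l$ independent exponential variables of mean one. Define

$$G(c;X)=\mathbf E\min\{X,Y_1,\dots,Y_m\},\qquad G(c)=G(c;1)=\int_0^1\prod_{l=1}^m\mathbf P\big(\mathrm{Pois}(c_lu)<c_l\big)\,du .$$

When $c$ has $L$ entries, all equal to $k$, we denote these quantities by $\gamma(k,L;X)$ and $\gamma(k,L)$. For example, $\gamma(1,L)=(1-e^{-L})/L$ and $\gamma(k,1)=1-k^ke^{-k}/k!$.

To evaluate (3), place the $n$-th request at the $n$-th epoch of an independent Poisson process of rate $d$. Let $\sigma_W$ be the epoch of request $\tau_W$. We use Harris's inequality [8]: if finitely many events are all decreasing in a family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

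**Lemma 2** *Write $\tau=\tau_W$ and $\sigma=\sigma_W$.*

*(a) $\sigma$ is stochastically at least as large as $\min_{l\in W}Y_l$.*

*(b) $\mathbf E\min\{X,\sigma\}\le \frac1d\mathbf E\min\{N,\tau\}\le\mathbf E\min\{X,\sigma\}+\sqrt{\mathbf E\sigma/d}$.*

*(c) If $N$ is Poisson, then $\frac1d\mathbf E\min\{N,\tau\}=\mathbf E\min\{1,\sigma\}$.*

*Proof*

(a) By time $u$, the numbers of requests on the different routes are independent Poisson variables with means $z_eu$. The event that $l$ has been requested fewer than $c_l$ times is decreasing in these variables. By the capacity constraint in (2), its probability is at least $\mathbf P(\mathrm{Pois}(c_lu)<c_l)=\mathbf P(Y_l>u)$. Harris's inequality gives $\mathbf P(\sigma>u)\ge\prod_{l\in W}\mathbf P(Y_l>u)$.

(b) The index $\tau$ is either almost surely infinite, in which case the claim is trivial, or has finite mean. Given $\tau$, the epoch $\sigma$ has mean $\tau/d$ and variance $\tau/d^2$. Since $X$ is independent of $(\tau,\sigma)$, the first inequality follows from Jensen's inequality. The second follows from $\mathbf E(\sigma-\tau/d)^2=\mathbf E\tau/d^2=\mathbf E\sigma/d$.

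(c) The joint law of $(N,\tau)$ is unchanged if we replace $N$ by the number of epochs in $[0,1]$. Then $\min\{N,\tau\}$ counts the epochs up to the bounded stopping time $\min\{1,\sigma\}$, and optional stopping applies. ∎

**Theorem 1** *For every network, choice model and arrival process,*
$$V\ \ge\ V^I\ \ge\ G(c;X)\,V^D .$$
*If choice is substitutable, then $V^I\ge\gamma(k,L;X)\,V^D$. If $N$ is Poisson, both bounds hold with $X$ replaced by $1$.*

*Proof*

By (3) and Lemma 2, the expected sales on route $e$ are at least
$$z_e\,\mathbf E\min\Big\{X,\min_{l\in W(e)}Y_l\Big\},$$
with $1$ in place of $X$ when $N$ is Poisson. Watching all resources and summing over the routes proves the first bound.

For the second bound take $W(e)=R(e)$. An average of $c_l\ge k$ exponentials is the conditional expectation, given their sum, of the average of the first $k$. The minimum is concave, so by Jensen's inequality replacing each $c_l$ by $k$ can only lower the expectation. So can adding variables to the minimum until there are $L$ of them. ∎

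Next we show that the first bound is the best possible.

**Theorem 2** *Fix a capacity vector $c$ and an arrival process with $d\ge\sum_lc_l$. There is a choice model on $m$ single-resource products for which*
$$V\le\big(G(c;X)+d^{-1/2}\big)V^D .$$
*If $N$ is Poisson, then $V=G(c)V^D$ in this instance.*

*Proof*

Product $l$ uses resource $l$ and has fare $1$. Set $P_l(J)=c_l/d$, and $P_l(S)=0$ for every $S\ne J$. Then $V^D=\sum_lc_l$.

The responses of the successive customers who are offered $J$ form an i.i.d. sequence independent of $N$. Define $\tau$ and $\sigma$ from this sequence, with all resources watched. The set $J$ cannot be offered once a resource is exhausted, so any policy offers it at most $\min\{N,\tau\}$ times. Each offer earns $V^D/d$ in expectation. Thus
$$V\le V^D\,\mathbf E\min\{N,\tau\}/d .$$
The resources now receive independent Poisson streams of rates $c_l$. Hence $\sigma$ has exactly the law of $\min_lY_l$, and $\mathbf E\sigma\le1$. The upper bounds follow from Lemma 2(b) and (c), and equality in the Poisson case follows from Theorem 1. ∎

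For Poisson arrivals, therefore,

$$\min\ V/V^D=G(c), \tag{4}$$

where the minimum is over all instances with capacity vector $c$ and $V^D>0$. For general arrivals, multiplying $N$ by a large integer leaves $X$ unchanged and makes $d^{-1/2}$ arbitrarily small. So $G(c;X)$ is the exact infimum over the instances with given $c$ and given law of $X$.

**Corollary 1** *For every arrival process,*
$$V\ge\Big(1-\frac\chi2-\sqrt{\frac{2\ln(m+1)}{k}}\Big)V^D .$$
*For Poisson arrivals, with capacity $\zeta c$ and horizon $\zeta T$ for an integer $\zeta\ge1$,*
$$V(\zeta c)\ge\zeta V^D(c)\Big(1-\sqrt{\frac{2\ln(m+1)}{\zeta k}}\Big).$$
*If choice is substitutable, $m$ may be replaced by $L$ in both bounds.*

*Proof*

As in the proof of Theorem 1, we may replace every capacity by $k$. Put $U=\max\{0,1-Y_1,\dots,1-Y_m\}$. For $s>0$,
$$\mathbf Ee^{s(1-Y_l)}=e^s(1+s/k)^{-k}\le e^{s^2/(2k)} .$$
Hence $e^{s\mathbf EU}\le(m+1)e^{s^2/(2k)}$, and optimizing over $s$ gives $\mathbf EU\le\sqrt{2\ln(m+1)/k}$. Moreover,
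$$1-\min\{X,Y_1,\dots,Y_m\}\le(1-X)^++U,\qquad \mathbf E(1-X)^+=\tfrac12\mathbf E|X-1|\le\chi/2 .$$
In the Poisson case we take $X=1$ and use the fact that the value of (2) scales linearly in $\zeta$. The substitutable case is identical. ∎

The 8% figure in the introduction follows from a union bound:
$$1-\gamma(100,2)\le2\big(1-\gamma(100,1)\big)\le2/\sqrt{200\pi}<0.08 .$$

The bound for independent demand in [5, Lemma 1] involves coefficients of variation only, because its proof allows fractional booking limits. With indivisible units, capacity must enter. Three unit resources, with one unit-fare product for each pair, give $V\le1$ and $V^D=3/2$ however large the demand.

## 3 Networks with substitutable products

The example in Theorem 2 is not substitutable. We now ask how tight Theorem 1 is when choice is substitutable.

From here on, arrivals are Poisson at a constant rate. Let $\rho(k,L)$ be the infimum of $V/V^D$ over substitutable instances with $V^D>0$, capacities at least $k$, and at most $L$ resources per route. Theorem 1 gives $\rho(k,L)\ge\gamma(k,L)$. For $L\ge2$, define $\theta=\theta(k,L)\in(0,1)$ by

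$$k\,\psi(\theta)=\ln L,\qquad\text{where }\psi(x)=x-1-\ln x. \tag{5}$$

The function $\psi$ is convex and decreasing on $(0,1]$, with $\psi(1)=0$.

We bound $\rho$ from above with two families of networks. Both have independent demand, unit fares and no flexible products. The bounds hold even for a firm that sees all requests in advance.

### 3.1 Loss due to demand fluctuations

**Lemma 3** *If $L\to\infty$ and $\ln L/k\to0$, then $1-\rho(k,L)\ge(1-o(1))\sqrt{2\ln L/k}$.*

*Proof*

Choose a prime $q\in[L/2,L]$. The resources are the points of $\mathbb F_q^2$, each with capacity $k$. The products are the $q^2$ nonvertical lines. Each product uses $q$ resources, each resource serves $q$ products, and two products share at most one resource. The numbers of requests $N_j$ are independent $\mathrm{Pois}(k/q)$, so $V^D=qk$.

Let $M_l=\sum_{j\ni l}N_j$, which is $\mathrm{Pois}(k)$. Let $w_j\ge0$ be the number of requests for $j$ that go unserved. The expected loss relative to $V^D$ is $\mathbf E\sum_jw_j$. Feasibility requires $\sum_{j\ni l}w_j\ge M_l-k$ for every $l$. Hence any nonnegative weights $u_l$ satisfy

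$$\sum_lu_l(M_l-k)\ \le\ \Big(\max_j\sum_{l\in j}u_l\Big)\sum_jw_j. \tag{6}$$

Fix $\delta\in(0,1)$ and set
$$h=\sqrt{2(1-\delta)\ln q/k},\qquad b=ke^h+(kh^2)^{1/4}\sqrt k,\qquad \phi(y)=\min\{1,e^{h(y-b)}\}.$$
Then $h\to0$ and $kh^2\to\infty$. We take $u_l=\phi(M_l)$. For $M\sim\mathrm{Pois}(k)$, put
$$\mu=\mathbf Ee^{h(M-b)}=\exp\big(k(e^h-1-he^h)-(kh^2)^{3/4}\big)=q^{-(1-\delta)+o(1)} .$$

We first bound the mean of a term on the left of (6). The identity $\mathbf E[M\phi(M)]=k\,\mathbf E\phi(M+1)$ gives

$$
\begin{aligned}
\mathbf E[\phi(M)(M-k)]&=k\,\mathbf E[\phi(M+1)-\phi(M)]\\
&\ge k(e^h-1)\,\mathbf E\big[e^{h(M-b)};\,M\le b-1\big]\\
&=k(e^h-1)\,\mu\,\mathbf P\big(\mathrm{Pois}(ke^h)\le b-1\big)\ \ge\ (1-o(1))\,kh\mu .
\end{aligned}\tag{7}
$$

The last step is Chebyshev's inequality.

We next bound the maximum in (6). Fix a product $j$. The variables $M_l-N_j$, $l\in j$, are independent $\mathrm{Pois}(k-k/q)$, because they involve disjoint sets of products. By the form of $\phi$,
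$$u_l\le e^{h(N_j-k/q)^+}\,\phi(M_l-N_j+k/q).$$
The last factor lies in $[0,1]$. Its mean is at most
$$\exp\big((k-k/q)(e^h-1)+hk/q-hb\big)\le\mu .$$
By the Chernoff bound, the sum of these factors over $l\in j$ exceeds $(1+\delta)q\mu$ with probability at most $e^{-\delta^2q\mu/3}$. Since $q\mu=q^{\delta+o(1)}$, this is eventually below $q^{-7}$.

For the first factor put $v=7h\ln q/\delta$. Then
$$\mathbf P\big(h(N_j-k/q)>\delta\big)\le q^{-7}\exp\big((k/q)(e^v-1-v)\big)\le q^{-7}\exp(kv^2e^v/q).$$
Here $kv^2=O(\ln^3q)$ and $e^v=q^{o(1)}$, so this probability is eventually below $2q^{-7}$.

A union bound over the products shows that the maximum in (6) is at most $K=e^\delta(1+\delta)q\mu$, except on an event of probability at most $3q^{-5}$. Take expectations of (6) on the complement of that event. By (7) and the Cauchy–Schwarz inequality,
$$K\,\mathbf E\sum_jw_j\ \ge\ q^2\Big((1-o(1))\,kh\mu-\sqrt{3kq^{-5}}\Big).$$
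The second term is negligible, since eventually $kh\mu\ge\sqrt k/q$. Dividing by $KV^D$ gives
$$1-V/V^D\ge(1-o(1))\,\frac{h}{e^\delta(1+\delta)} .$$
Since $\ln q\sim\ln L$ and $\delta$ is arbitrary, the lemma follows. ∎

### 3.2 Loss due to indivisibility

The following estimate is used both here and in Section 4. For $x\in(0,1]$, set

$$p=k^{-2},\qquad s=\lceil xk^3\rceil,\qquad m=\big\lceil k^{10}e^{k\psi(x)}\big\rceil,\qquad\beta=\mathbf P\big(\mathrm{Bin}(s,p)=k+1\big). \tag{8}$$

**Lemma 4** *Fix $x_0>0$. For all large $k$ and all $x\in[x_0,1]$, we have $m\beta\ge k^9$.*

*Proof*

We have $\beta\ge((s-k)p)^{k+1}(1-p)^s/(k+1)!$. Uniformly in $x\in[x_0,1]$,
$$((s-k)p)^{k+1}\ge(1-o(1))(xk)^{k+1},\qquad(1-p)^s\ge(1-o(1))e^{-xk}.$$
Since $k!\le e\sqrt k\,(k/e)^k$, it follows that $\beta\ge(1-o(1))\,xe^{-k\psi(x)}/(e\sqrt k)$. For large $k$ this exceeds $e^{-k\psi(x)}/k$. ∎

**Lemma 5** *Fix $x\in(0,1)$. For all large $k$ and every prime $q$,*
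$$\rho(k,m)\le(1+k^{-1/4})\,x,\qquad\rho(k,2mq^k)\le(1+k^{-1/4})\,x/q .$$

*Proof*

Take $k^4$ products and $m$ resources of capacity $k$. Let each product use each resource independently with probability $p$.

Consider a multiset of $s$ sales, with multiplicities $n_j$. Its load on a given resource is $Z=\sum_jn_j\xi_j$, where the $\xi_j$ are independent Bernoulli($p$) variables. By Jensen's inequality, $n_j\xi_j$ dominates a sum of $n_j$ independent copies of $\xi_j$ in the convex order. Thus $Z$ dominates $\mathrm{Bin}(s,p)$ in that order, and
$$s\,\mathbf P(Z>k)\ge\mathbf E(Z-k)^+\ge\beta .$$
By Lemma 4, the multiset is feasible with probability at most $e^{-m\beta/s}\le e^{-k^6}$. There are at most $e^{4k^3\ln k}$ multisets. So, with probability tending to one, none of them is feasible.

A resource serves more than $(1+k^{-1/4})k^2$ products with probability at most $e^{-k^{3/2}/3}$. Since $\ln m=O(k)$, with probability tending to one no resource does so.

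Fix a network with both properties, and give each product mean demand $y=1/(k(1+k^{-1/4}))$. The LP accepts all of the demand, so $V^D=k^3/(1+k^{-1/4})$. On the other hand, $V\le s-1<xk^3$. This proves the first bound.

For the second bound we enlarge this network. The new products are pairs $(j,v)$ with $v\in\mathbb F_q^{k+1}$. The new resources are pairs $(l,H)$, where $H$ is an affine hyperplane of $\mathbb F_q^{k+1}$, and each has capacity $k$. Product $(j,v)$ uses $(l,H)$ when $j$ uses $l$ and $v\in H$. A point lies on $1+q+\dots+q^k\le2q^k$ hyperplanes, so a product uses at most $2mq^k$ resources.

Give each new product mean demand $yq^{-k}$. A hyperplane has $q^k$ points, so the LP again accepts everything, and $V^D$ is multiplied by $q$.

Among any $s$ sales, there are $k+1$ whose first coordinates use a common resource $l$. Their second coordinates are at most $k+1$ points of $\mathbb F_q^{k+1}$, and so lie on a common affine hyperplane $H$. These sales overload $(l,H)$. Hence we still have $V<xk^3$. ∎

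### 3.3 Asymptotic exactness of the guarantee

**Theorem 3** *Let $k\to\infty$ and $L\to\infty$, at any relative speed. Then both $\gamma(k,L)$ and $\rho(k,L)$ equal*
$$\theta+o\big(\min\{\theta,1-\theta\}\big).$$
*Explicitly:*

*(a) if $\ln L/k\to0$, then $1-\rho\sim\sqrt{2\ln L/k}$;*

*(b) if $\ln L/k\to a\in(0,\infty)$, then $\rho$ tends to the root of $\psi(x)=a$ in $(0,1)$;*

*(c) if $\ln L/k\to\infty$, then $\rho\sim e^{-1}L^{-1/k}$.*

*Proof*

By passing to subsequences, it suffices to treat the three listed cases. In each of them $\theta$ has the stated behavior. This follows from $\psi(x)\sim(1-x)^2/2$ as $x\to1$, and from $\theta=e^{\theta-1}L^{-1/k}$. In particular, $k(1-\theta)^2\to\infty$ in every case. Since $\gamma\le\rho$, we need a lower bound on $\gamma$ and an upper bound on $\rho$.

Let $Y$ be an average of $k$ unit exponentials. The Chernoff bound gives $\mathbf P(Y\le u)\le e^{-k\psi(u)}$ for $u\le1$. By convexity, $\psi(u)\ge\psi(\theta)+(\theta-u)(1-\theta)/\theta$. Together with (5), this yields
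$$\gamma\ge\int_0^\theta\big(1-Le^{-k\psi(u)}\big)\,du\ge\theta-\frac{\theta}{k(1-\theta)} .$$
The last term is $o(\min\{\theta,1-\theta\})$, as required.

In case (a), the upper bound on $\rho$ is Lemma 3.

In case (b), fix $x\in(0,1)$ with $\psi(x)<a$. Eventually $m\le L$ in (8), so Lemma 5 gives $\limsup\rho\le x$. Now let $x$ decrease to the root of $\psi(x)=a$.

In case (c), fix $x\in(0,1)$, and let $q$ be the largest prime not exceeding $(L/(2m))^{1/k}$. This quantity tends to infinity and is asymptotic to $e^{-\psi(x)}L^{1/k}$. By the prime number theorem, so is $q$. Lemma 5 gives
$$\rho\le(1+o(1))\,xe^{\psi(x)}L^{-1/k}=(1+o(1))\,e^{x-1}L^{-1/k}.$$
Letting $x\to0$ completes the proof. ∎

## 4 Flexible products and the time of assignment

The counting policy never uses the right to postpone an assignment. Theorem 1 therefore limits what that right can be worth: $V^I/V\ge\gamma(k,L)$. We now show that this limit can be reached.

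Let $\eta(k,L)$ be the infimum of $V^I/V$ over the instances that define $\rho(k,L)$.

**Theorem 4** *Suppose that $k\to\infty$, $\ln k=o(\ln L)$ and $\ln L=O(k)$. Then*
$$\eta(k,L)=\theta+o(1-\theta).$$
*This value is attained asymptotically by networks with independent demand in which $V\ge(1-k^{-3/2})V^D$.*

*Proof*

The lower bound follows from $\eta\ge\gamma$ and Theorem 3.

For the upper bound, define $x\in(\theta,1)$ by $k\psi(x)=\ln L-11\ln k$, and use the parameters (8). Then $m\le L$. Since $\theta\ge e^{-1}L^{-1/k}$, the value $x$ is bounded away from zero, and Lemma 4 applies. By convexity, $(1-x)/(1-\theta)\ge\psi(x)/\psi(\theta)\to1$. Hence $x=\theta+o(1-\theta)$.

There are $n=k^{10}$ flexible products, each with fare $1$ and independent Poisson demand of mean $k^3/n$. The total number of requests $N$ is thus $\mathrm{Pois}(k^3)$, and $V^D\le k^3$. The menu of product $j$ has one specific product $(j,\Omega)$ for each set $\Omega\subseteq\{1,\dots,n\}$ of size $k^3$ that contains $j$. The specific products have no demand of their own.

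There are $m$ resources of capacity $k$. For each resource $l$ and each $\Omega$, choose a uniformly random $k$-element subset $B_{l,\Omega}\subseteq\Omega$, independently. The product $(j,\Omega)$ uses $l$ exactly when $j\in B_{l,\Omega}$.

Take $s$ specific products whose sets $\Omega$ are distinct. Their loads on the resources are independent $\mathrm{Bin}(s,p)$ variables. By Lemma 4, they are jointly feasible with probability at most $(1-\beta)^m\le e^{-k^9}$. The number of such collections is at most $n^{(k^3+1)s}\le e^{20k^6\ln k}$. For large $k$ we can therefore fix a network in which none of them is feasible.

With postponed assignment, accept the first request for each product until $k^3$ sales have been made. The products sold lie in some set $\Omega$. Assigning each $j$ to $(j,\Omega)$ uses every resource at most $k$ times, so this policy is feasible. The expected number of pairs of requests for the same product is $k^6/(2n)<1$. Thus, for large $k$,
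$$V\ge\mathbf E\min\{N,k^3\}-1\ge k^3-\tfrac12k^{3/2}-1\ge(1-k^{-3/2})\,k^3 .$$

With immediate assignment, call a sale a *repeat* if its set $\Omega$ was used by an earlier sale. When the $i$-th request arrives, the sets used so far contain at most $(i-1)k^3$ products. The requested product is uniform and independent of the past, so it leads to a repeat with probability at most $(i-1)k^3/n$. The expected number of repeats is therefore at most
$$\frac{k^3}{n}\,\mathbf E\binom N2=\frac{k^9}{2n}<1 .$$
The other sales have distinct sets $\Omega$, so there are at most $s-1$ of them. Hence $V^I\le xk^3+1$.

It follows that $V^I/V\le x+O(k^{-3/2})$. Since $k(1-\theta)^2\to\infty$, this is $\theta+o(1-\theta)$. ∎

In these networks the LP is almost exact, and the right to postpone accounts for asymptotically all of the difference between $V^I$ and $V^D$. The menus are very large, so the theorem describes a worst case rather than a typical airline network.

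## 5 Conclusion and extensions

For the Poisson choice model of [5], the worst ratio of optimal revenue to LP value is the explicit function $G(c)$ of the capacities. A policy that solves the LP once and assigns flexible purchases immediately guarantees this ratio on every instance. The formula extends to general arrival streams. Under substitutable choice, the corresponding Poisson guarantee is asymptotically exact when capacities and itinerary lengths both grow.

We have not determined $\rho(k,L)$ exactly when $k$ or $L$ stays bounded. It is not always equal to $\gamma(k,L)$, since for unit capacities and independent demand the policies of [13] do better. The worst-case value of postponement outside the range of Theorem 4 is also open.

Our guarantees assume a single stream of customers whose choice probabilities do not change over time. They do not cover a separate non-Poisson stream for each product, which [5, Section 2] allows. For time-varying rates our upper bounds remain valid, and the guarantee of [1] matches Theorem 3(a) to leading order, but the exact analogue of (4) is unknown to us.

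Finally, when the number of customers is highly variable, Theorem 2 shows that (2) can itself be a loose benchmark. Bai et al. [2] propose a stronger relaxation for that case, and it would be natural to ask for its exact worst-case accuracy.
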